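# Tight Integrality Gaps for Lasserre Relaxations of MAX CUT GAIN and Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *gain* of a cut in a weighted graph is the fraction of the weight that it cuts, minus $1/2$. We prove that, over weighted graphs on $N$ vertices, the worst integrality gap for the gain after $r$ rounds of the Lasserre hierarchy is $(1\pm o(1))\ln(N/r)$ as $N/r\to\infty$. The same formula holds for maximizing a quadratic form with zero diagonal over $\{-1,1\}^N$.

The lower bound comes from graphs on which $\varepsilon^2N$ rounds give a gain of at least $\varepsilon$, while no cut has gain above $(1/2+o(1))\,\varepsilon/\ln(1/\varepsilon)$ as $\varepsilon\to0$. In this regime, linearly many rounds do not improve even the leading constant of the basic semidefinite program.

The construction also gives a sharp hardness threshold. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, neither problem can be approximated in polynomial time within $(1-\eta)\ln N$ for any fixed $\eta>0$. The basic semidefinite program estimates both optima within $(1+o(1))\ln N$.

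## 1 Introduction

A lift-and-project hierarchy offers a relaxation of size $N^{O(r)}$ for every number of rounds $r$. One would like to know how the integrality gap falls as $r$ grows. Charikar, Makarychev and Makarychev [8] proved lower bounds of this kind for the Sherali–Adams relaxations of the cut polytope. In particular, the gap for MAX CUT stays close to 2 for $N^\gamma$ rounds when $\gamma$ is small. They proposed the Lasserre hierarchy as the next target.

Their MAX CUT instances have no cut much better than a random one, yet the relaxation reports a large gain over $1/2$. In this paper we determine how much the Lasserre hierarchy can overestimate this gain. Maximizing the gain is known as MAX CUT GAIN. It is the case $A\le0$ (entrywise) of Quadratic Programming, the problem of maximizing $x^TAx$ over $x\in\{-1,1\}^N$ for a matrix $A$ with zero diagonal. The gap for Quadratic Programming has a geometric meaning: it is the least factor by which the cut polytope must be dilated about its centroid to contain the relaxation.

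The first round, which is the basic semidefinite program (SDP), is well studied. Its gap is $O(\log N)$ by Nemirovski, Roos and Terlaky [19] and Charikar and Wirth [9], and $\Omega(\log N)$ by Alon, Makarychev, Makarychev and Naor [2]. If the SDP gain is $\varepsilon$, the true gain is at least $(1/2-o(1))\,\varepsilon/\ln(1/\varepsilon)$ as $\varepsilon\to0$, and this is tight [9, 14, 20]. For Sherali–Adams, Hopkins, Schramm and Trevisan [13] observed that the gap for Quadratic Programming is $\Theta(N/r)$. We know of no earlier tight bound for Lasserre across all $r$.

On the hardness side, Arora, Berger, Hazan, Kindler and Safra [4] showed that Quadratic Programming is hard to approximate within $(\log N)^c$ for some $c>0$. Khot and Safra [15] raised the exponent to $1/6-o(1)$, and Minzer and Zheng [18] to $1-o(1)$. All three use quasi-polynomial reductions. For each fixed $\varepsilon$, the recent proof of the Unique Games Conjecture [21] turns the results of Khot and O'Donnell [14] and O'Donnell and Wu [20] into NP-hardness. Almost satisfiable unique games can be approximated with sublinearly many rounds [3, 6], however, so our construction avoids them.

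We prove that, for both MAX CUT GAIN on weighted graphs and Quadratic Programming, the worst gap after $r$ rounds of Lasserre is
$$(1\pm o(1))\ln(N/r)\qquad\text{as } N/r\to\infty$$
(Theorems 4.1 and 6.1). For small $\varepsilon$, the SDP guarantee $(1/2-o(1))\,\varepsilon/\ln(1/\varepsilon)$ remains tight after $\varepsilon^2N$ rounds. The exponent 2 is optimal: for $0<c<2$ and large $N$, the gap after $\varepsilon^cN$ rounds is at most $(c+o(1))\ln(1/\varepsilon)$. Constants for the basic SDP are also studied in the recent preprint [26], and we claim no priority for the case $r=1$ of the formula.

We also prove that neither problem has a polynomial-time $(1-\eta)\ln N$ approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ (Theorem 5.1). So $\ln N$ is the threshold for estimating the optimum, under the assumption that Feige [10] used for Set Cover. All our results concern the gain. They do not determine the ordinary approximation ratio of MAX CUT after linearly many rounds.

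Both lower bounds come from one reduction (see Section 3). It starts from a labeling problem in which the labels of each constraint are encoded by orthogonal sign vectors. A quadratic penalty forces a good solution to be nearly linear on a set of sign vectors attached to each constraint. A correct labeling gives linear functions with values $\pm1$. When there is no good labeling, the linear functions have small coefficients and Gaussian-like tails, so they must be scaled down to fit in $[-1,1]$.

Penalizing nonlinearity and averaging copies of a variable are ideas from [4, 14]. Encoding labelings as sparse vectors in a subspace follows [7, 12]. Two choices give the sharp constant. Orthogonality replaces the smoothness used in [7, 12], and a set of nearly minimal size replaces the long code. We apply the reduction to random linear equations in Section 4 and to parallel repetition in Section 5.

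For the upper bound (see Section 6), we reduce correlations by conditioning, as in [6]. We then round with a Brownian motion whose coordinates freeze on reaching a barrier, as in [1, 16]. The new step is to remove from the motion those directions in which freezing would be costly.

## 2 Preliminaries

Throughout, $A$ is a nonzero symmetric $N\times N$ matrix with zero diagonal, and
$$\mathrm{OPT}(A)=\max_{x\in\{-1,1\}^N}x^TAx .$$
The form has mean zero and is multilinear. Hence $\mathrm{OPT}(A)>0$, and the maximum over $[-1,1]^N$ is the same.

A *pseudo-expectation of level $r$* is a linear functional $\tilde{\mathbb E}$ on the functions $\{-1,1\}^N\to\mathbb R$ of degree at most $2r$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le r$. The value after $r$ rounds of Lasserre, $\mathrm{LAS}_r(A)$, is the maximum of $\tilde{\mathbb E}\,x^TAx$ over such functionals. The integrality gap is $\mathrm{LAS}_r(A)/\mathrm{OPT}(A)$.

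The *mass* $m(\cdot)$ of a matrix, or of a linear or quadratic form, is the sum of the absolute values of its coefficients. If $-A$ is the weight matrix of a graph with nonnegative weights, then the cut $x$ has gain
$$\frac{x^TAx}{2m(A)} .$$

The *clause–variable game* of a 3-CNF formula is played as follows. One prover receives a random clause and returns an assignment satisfying it. The other receives a random variable of that clause and returns a value. They win if they agree on that variable.

**Theorem 2.1** (PCP theorem [5] and parallel repetition [23]). *There is a constant $\theta<1$ for which the following is NP-hard. Given a 3-CNF formula with three distinct variables in each clause, distinguish the case that it is satisfiable from the case that, for every $j$, its $j$-fold repeated clause–variable game has value at most $\theta^j$.*

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm.

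**Lemma 2.2** (Powers and Størmer [22]). *If $P_1,P_2\succeq0$, then $\|P_1^{1/2}-P_2^{1/2}\|_F^2\le\|P_1-P_2\|_*$.*

The next lemma provides our substitute for the long code. We prove it in the appendix.

**Lemma 2.3.** *For every $\eta\in(0,1)$ there is $C$ such that the following holds for all $t\ge C$ and all integers $R\ge2$. There is a multiset $Z\subseteq\{-1,1\}^R$ of size at most $(Rt)^Ce^{t^2/2}$, constructible in time polynomial in this bound, such that*

1. *the coordinates of a uniformly random $z\in Z$ are uniform and pairwise independent;*
2. *for every $a\in\mathbb R^R$,*
$$\max_{z\in Z}\langle a,z\rangle\ge(1-\eta)\,t\,\|a\|_2-Ct^2\|a\|_\infty .$$

## 3 Orthogonal Systems and MAX CUT

In this section we define the labeling problem and reduce it to MAX CUT.

**Definition 3.1.** An *orthogonal system* has a finite set $U$ of constraints, a nonempty label set $\Sigma_u$ for each $u\in U$, and a finite index set $I$. Each pair $(u,\alpha)\in U\times I$, called a *port*, has a variable $v(u,\alpha)$ and a function $h_{u,\alpha}:\Sigma_u\to\{-1,1\}$. Different ports may have the same variable. We require
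$$\mathbb E_{\alpha\in I}\,h_{u,\alpha}(\tau)h_{u,\alpha}(\tau')=0\qquad\text{for all } u \text{ and all distinct }\tau,\tau'\in\Sigma_u. \tag{1}$$

Functions on ports carry the $L_2$ norm of the uniform probability measure. For such a function $f$, let $\bar f=\mathbb E[f\mid v]$ be its average over the ports with the same variable. A *labeling* $\sigma$ chooses $\sigma_u\in\Sigma_u$ for every $u$.

- The *defect* of $\sigma$ is $\mathrm{def}(\sigma)=\|g-\bar g\|^2$, where $g(u,\alpha)=h_{u,\alpha}(\sigma_u)$.
- The *bias* of the system is the maximum of $\|\bar g\|$ over all functions $g(u,\alpha)=\epsilon_uh_{u,\alpha}(\sigma_u)$, where $\sigma$ is a labeling and $\epsilon_u\in\{-1,1\}$.

**Theorem 3.2.** *Fix $\eta\in(0,1/10]$ and $K\ge1$. Let $\varepsilon>0$ be sufficiently small and put $L=2\ln(1/\varepsilon)$. For every orthogonal system with at most $L^K$ labels per constraint, there is a weighted graph on at most $|U|\,\varepsilon^{-2+\eta/2}$ vertices with the following properties.*

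1. *Each labeling $\sigma$ defines a cut $x(\sigma)$, every coordinate of which depends on a single label. Its gain is $c_1-c_2\,\mathrm{def}(\sigma)$, where $c_1\ge\varepsilon$ and $c_1,c_2$ do not depend on $\sigma$.*
2. *If the bias is at most $L^{-3}$, then every cut has gain at most $(1+4\eta)\varepsilon/L$.*

*If $1/\varepsilon$ is an integer, the graph can be constructed in time polynomial in $1/\varepsilon$ and the size of the system.*

*Proof.* Asymptotic notation refers to $\varepsilon\to0$ with $\eta$ and $K$ fixed. Let $R=\lceil L^K\rceil$ and regard each $\Sigma_u$ as a subset of $[R]$. Apply Lemma 2.3 with $t^2=(1-\eta)L$, and let $\Lambda=\lceil L^6\rceil\,|Z|$. Both $|Z|$ and $\Lambda$ are at most $\varepsilon^{-1+\eta}L^{O(1)}$.

We first define a quadratic form in real variables $y(u,z)$, indexed by $P=U\times Z$. Put
$$a_u(\tau)=\mathbb E_z\,y(u,z)z_\tau\quad(\tau\in\Sigma_u),\qquad f(u,\alpha)=\sum_{\tau\in\Sigma_u}a_u(\tau)h_{u,\alpha}(\tau),$$
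and extend $a_u$ by zero to $[R]$. Write $\|y\|^2=\mathbb E_{u,z}\,y(u,z)^2$.

By (1), $\|f\|^2=\mathbb E_u\|a_u\|_2^2$. By Lemma 2.3, the coordinate functions on $Z$ are orthonormal. Therefore
$$\|y\|^2-\|\bar f\|^2=\mathbb E_{u,z}\big(y(u,z)-\langle a_u,z\rangle\big)^2+\|f-\bar f\|^2. \tag{2}$$
Our form is
$$\Phi(y)=\|y\|^2-\Lambda\big(\|y\|^2-\|\bar f\|^2\big).$$

Given a labeling $\sigma$, take $y(u,z)=z_{\sigma_u}$. Then $a_u$ is the indicator vector of $\sigma_u$, and
$$\Phi(y)=1-\Lambda\,\mathrm{def}(\sigma). \tag{3}$$

Now suppose that the bias is at most $L^{-3}$. We claim that
$$\Phi(y)\le\frac{1+o(1)}{(1-\eta)^3L}\qquad\text{for all } y\in[-1,1]^P. \tag{4}$$
We may assume $\Phi(y)\ge0$. Then the quantity in (2) is at most $1/\Lambda$.

Choose $\sigma_u$ and $\epsilon_u$ with $\epsilon_ua_u(\sigma_u)=\|a_u\|_\infty$, and let $g(u,\alpha)=\epsilon_uh_{u,\alpha}(\sigma_u)$. Using (1) and $\|\bar f\|\le1$, we get
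$$\mathbb E_u\|a_u\|_\infty=\langle f,g\rangle=\langle\bar f,\bar g\rangle+\langle f-\bar f,g\rangle\le L^{-3}+\Lambda^{-1/2}\le2L^{-3}.$$
Since $\|a_u\|_\infty\le1$, also $\mathbb E_u\|a_u\|_\infty^2\le2L^{-3}$.

Let $\rho_u=\max_z|y(u,z)-\langle a_u,z\rangle|$. By (2), $\mathbb E_u\rho_u^2\le|Z|/\Lambda\le L^{-6}$. Lemma 2.3 gives
$$(1-\eta)\,t\,\|a_u\|_2\le1+\rho_u+Ct^2\|a_u\|_\infty .$$
Taking $L_2$ norms over $u$ yields $(1-\eta)t\|f\|\le1+O(L^{-1/2})$. Since $\Phi(y)\le\|y\|^2\le\|f\|^2+1/\Lambda$, this proves (4).

Next we make the coefficients nonpositive. Each value of $\bar f$ is a linear form in $y$ of mass at most $R$. Hence
$$m(\Phi)\le\Lambda(1+R^2)\le\frac1{4\varepsilon}.$$
Write $\Phi(y)=\sum_{p,q\in P}\Phi_{pq}y_py_q$. Introduce variables $y_p^+,y_p^-$, substitute $y_p=(y_p^+-y_p^-)/2$, and let $w_p=(y_p^++y_p^-)/2$. For $\kappa\ge0$ set
$$\Psi=\Phi(y)-\frac12\sum_{p,q}|\Phi_{pq}|(w_p+w_q)^2-\kappa\sum_pw_p^2 .$$

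Each expression $\Phi_{pq}y_py_q-|\Phi_{pq}|w_pw_q$ has nonpositive coefficients in the new variables, and so do the remaining terms. Evaluating at the all-ones vector shows that $m(\Psi)=2m(\Phi)+\kappa|P|$. Choose $\kappa$ so that $m(\Psi)=1/(2\varepsilon)$. We have $\Psi\le\Phi(y)$, with equality when $y^-=-y^+$.

Finally we remove the diagonal. Replace each $y_p^\pm$ by the average of $M=\lceil L^2/\varepsilon\rceil$ new variables with values $\pm1$. The resulting form still has nonpositive coefficients and mass $1/(2\varepsilon)$. Its diagonal has mass
$$\delta\le\frac1{2\varepsilon M}\le L^{-2}.$$
Delete the diagonal and call the resulting matrix $A$. Then $-A$ is the weight matrix of a graph on $2M|U||Z|\le|U|\varepsilon^{-2+\eta/2}$ vertices, and the gain of a cut is
$$\frac{x^TAx}{2m(A)}=\frac{\varepsilon(\Psi+\delta)}{1-2\varepsilon\delta}.$$

For part 1, give all copies of $y^\pm_{(u,z)}$ the value $\pm z_{\sigma_u}$ and use (3). Part 2 follows from (4), since $(1-\eta)^{-3}<1+4\eta$. Every step is explicit, which gives the bound on the running time. $\square$

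## 4 Relaxations for MAX CUT

In this section we prove the lower bound on the integrality gap.

**Theorem 4.1.** *For every $\eta>0$ there is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and all integers $N,r$ with $1\le r\le\varepsilon^2N$. There is a weighted graph on $N$ vertices whose MAX CUT value after $r$ rounds of Lasserre is at least $1/2+\varepsilon$, and whose maximum cut has value at most*
$$\frac12+(1+\eta)\frac{\varepsilon}{2\ln(1/\varepsilon)} .$$
*In particular, taking $\varepsilon=\sqrt{r/N}$, the gap for the gain can be as large as $\ln(N/r)/(1+\eta)$ whenever $N/r\ge\varepsilon_0^{-2}$.*

We use random constraints based on the Hadamard code, as in Tulsiani [25], and the pseudo-expectation of Grigoriev [11] and Schoenebeck [24]. We include the argument because we need polynomial dependence on the number of labels.

**Lemma 4.2.** *Let $R=2^\ell$ be sufficiently large, let $r\ge1$, and put $n=16\ell rR^{11}$. There is an orthogonal system with $n$ constraints and $R$ labels per constraint such that*

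1. *the square of its bias is at most $(1+4\ln(8R))/R$;*
2. *there are a pseudo-expectation of level $\ell r$ in variables $\xi\in\{-1,1\}^n$ and a labeling $\sigma(\xi)$, each label of which depends on at most $\ell$ coordinates of $\xi$, with $\tilde{\mathbb E}\,\mathrm{def}(\sigma(\xi))=0$.*

*Proof.* Let $U=[n]$ and $\Sigma_u=I=\mathbb F_2^\ell$. Choose independent uniform permutations $\pi_\alpha$ of $[n]$ and independent uniform signs $s_{u,\alpha}$, for $\alpha\ne0$. Define
$$v(u,\alpha)=\pi_\alpha(u),\qquad h_{u,\alpha}(\tau)=s_{u,\alpha}(-1)^{\alpha\cdot\tau}.$$
All ports $(u,0)$ share one extra variable, and $h_{u,0}=1$. Condition (1) holds by orthogonality of characters.

We first bound the bias. Fix the permutations, a labeling and signs $\epsilon_u$. For $i\in[n]$, let $\zeta_i$ be the sum of $\epsilon_uh_{u,\alpha}(\sigma_u)$ over the $R-1$ ports with variable $i$. The $\zeta_i$ are independent sums of uniform signs. Each is subgaussian with variance proxy $R-1$, so $\mathbb E\exp\big(\zeta_i^2/(4(R-1))\big)\le\sqrt2$. Hence
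$$\Pr\Big[\sum_i\zeta_i^2>4(R-1)\,n\ln(8R)\Big]\le\Big(\frac{\sqrt2}{8R}\Big)^n .$$
There are $(2R)^n$ choices of labels and signs, and
$$\|\bar g\|^2\le\frac1R+\frac{\sum_i\zeta_i^2}{R(R-1)n}.$$
So part 1 fails with probability at most $\sqrt2/4$.

Next we prove an expansion property. Let $J=16\ell r$. For a set of $j\le J$ constraints, reveal the variables of their ports with $\alpha\ne0$ one at a time. Call a port a *repeat* if its variable has already appeared. Given the past, each port is a repeat with probability at most $2Rj/n$.

With $c=\lceil5j/4\rceil$, the probability that some set of $j$ constraints has at least $c$ repeats is at most
$$\binom nj\binom{Rj}{c}\Big(\frac{2Rj}n\Big)^c\le\Big(\frac{en}j\Big)^j\Big(\frac{6R^2j}n\Big)^{5j/4}\le\big(26R^{-1/4}\big)^j\le4^{-j}.$$
These probabilities sum to at most $1/3$. We can therefore fix a system that satisfies part 1 and in which every set of $j\le J$ constraints has at most $5j/4$ repeats.

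A *derivation* $E$ assigns to each $u$ a set $E_u\subseteq\mathbb F_2^\ell\setminus\{0\}$ whose elements sum to zero. Its *weight* is the number of nonempty sets $E_u$. It defines a signed monomial, reduced by $\xi_i^2=1$:
$$\mu_E=\prod_u\prod_{\alpha\in E_u}s_{u,\alpha}\,\xi_{\pi_\alpha(u)} .$$
The symmetric difference of derivations corresponds to the product of their monomials.

Each nonempty $E_u$ has at least three elements. So a derivation of weight $j\le J$ uses at least $3j$ ports. At most $2\cdot5j/4$ of them share their variable with another used port. It follows that
$$\deg\mu_E\ge j/2. \tag{5}$$

For $|S|\le2\ell r=J/8$, define $\tilde{\mathbb E}\,\xi^S=\pm1$ if $\mu_E=\pm\xi^S$ for some derivation $E$ of weight at most $J/2$. Otherwise let $\tilde{\mathbb E}\,\xi^S=0$. Such an $E$ is unique, by (5) applied to the symmetric difference of two candidates. By (5) again, its weight is at most $J/4$. The empty derivation gives $\tilde{\mathbb E}1=1$.

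For sets of size at most $\ell r$, write $S\sim T$ if $\tilde{\mathbb E}\,\xi^S\xi^T\ne0$. The symmetric difference of two derivations of weight at most $J/4$ has weight at most $J/2$. Hence $\sim$ is an equivalence relation, and on the class of $S_0$ we have
$$\tilde{\mathbb E}\,\xi^S\xi^T=(\tilde{\mathbb E}\,\xi^S\xi^{S_0})(\tilde{\mathbb E}\,\xi^T\xi^{S_0}).$$
The moment matrix is thus a direct sum of positive semidefinite blocks of rank one. So $\tilde{\mathbb E}$ is a pseudo-expectation of level $\ell r$.

Let $e_1,\dots,e_\ell$ be the standard basis of $\mathbb F_2^\ell$. Define $\sigma_u(\xi)$ by the equations $h_{u,e_i}(\sigma_u)=\xi_{\pi_{e_i}(u)}$. For $\alpha\ne0$, the product $h_{u,\alpha}(\sigma_u)\,\xi_{\pi_\alpha(u)}$ is the monomial of the derivation with
$$E_u=\{\alpha\}\,\triangle\,\{e_i:\alpha_i=1\}$$
and all other sets empty.

So if two ports have the same variable, the product $h_{u,\alpha}(\sigma_u)h_{u',\alpha'}(\sigma_{u'})$ comes from a derivation of weight at most 2. Its pseudo-expectation is 1. This is also true, trivially, for the extra variable. The defect equals 1 minus an average of such products, which proves part 2. $\square$

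*Proof of Theorem 4.1.* We may assume $\eta\le2/5$. Let $L=2\ln(1/\varepsilon)$, and apply Lemma 4.2 with a power of two $R\in[L^7,2L^7]$. For small $\varepsilon$ the bias is at most $L^{-3}$, and $n=rL^{O(1)}$.

Apply Theorem 3.2 with $\eta/4$ in place of $\eta$ and with $K=8$. The graph has at most $rL^{O(1)}\varepsilon^{-2+\eta/8}\le N$ vertices, and we pad it with isolated vertices. Part 2 of that theorem bounds its maximum cut.

Each coordinate of $x(\sigma(\xi))$ is a $\pm1$-valued function of degree at most $\ell$. Therefore $p\mapsto\tilde{\mathbb E}\,p(x(\sigma(\xi)))$ is a pseudo-expectation of level $r$. The gain that it reports is $c_1-c_2\,\tilde{\mathbb E}\,\mathrm{def}(\sigma(\xi))=c_1\ge\varepsilon$. $\square$

## 5 Hardness of Approximation

We now apply the same reduction to a system built from a formula.

**Theorem 5.1.** *Let $\eta>0$. If the maximum gain of a weighted graph on $N$ vertices can be estimated within a factor $(1-\eta)\ln N$ in deterministic polynomial time, then $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. The same holds for Quadratic Programming.*

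Take a formula from Theorem 2.1 with $n$ clauses, and an integer $k$. Let $U$ be the set of $k$-tuples of clauses. A label of $u$ chooses a satisfying assignment for each of its clauses separately. Thus $\Sigma_u\subseteq(\mathbb F_2^3)^k$ and $|\Sigma_u|=7^k$.

Let $I=(\mathbb F_2^3)^k$ and $h_{u,\alpha}(\tau)=(-1)^{\alpha\cdot\tau}$. Each $\alpha_i$ selects a subset of the variables of the clause $u_i$. Let $v(u,\alpha)$ be the $k$-tuple of these subsets. This is an orthogonal system, and a satisfying assignment of the formula gives a labeling of defect zero.

**Lemma 5.2.** *In the second case of Theorem 2.1, the square of the bias is at most $\big((3+\theta)/4\big)^k$.*

*Proof.* Fix $g(u,\alpha)=\epsilon_uh_{u,\alpha}(\sigma_u)$. We sample the $\alpha_i$ independently, as follows. With probability $1/4$, call $i$ *hidden*. In that case choose a uniform position $p_i\in\{1,2,3\}$ and a uniform bit $\beta_i$, and set $\alpha_i=\beta_ie_{p_i}$. This branch gives each element of $\mathbb F_2^3$ probability at most $1/8$. We can therefore choose the distribution in the other branch so that $\alpha_i$ is uniform overall.

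Let $H$ be the set of hidden indices. Let $\mathcal F$ consist of the set $H$, the pairs $(u_i,\alpha_i)$ for $i\notin H$, and the name of the variable in position $p_i$ of $u_i$ for each $i\in H$. The pair $(\mathcal F,\beta)$ determines $v(u,\alpha)$. Hence
$$\|\bar g\|^2\le\mathbb E\big(\mathbb E[g\mid\mathcal F,\beta]\big)^2 .$$

Let $b\in\mathbb F_2^H$ list the values that $\sigma_u$ gives to the positions $p_i$. Then $g=s\,(-1)^{\beta\cdot b}$ for a sign $s$, and given $\mathcal F$ the pair $(s,b)$ is independent of $\beta$. By Parseval's identity,
$$\mathbb E_\beta\big(\mathbb E[g\mid\mathcal F,\beta]\big)^2=\sum_{c\in\mathbb F_2^H}\big(\mathbb E[s\,\mathbf 1_{b=c}\mid\mathcal F]\big)^2\le\max_c\Pr[b=c\mid\mathcal F].$$

Fix $H$ and the data outside $H$. The expectation of the right side is then the winning probability of a strategy in the $|H|$-fold clause–variable game: the first prover follows $\sigma$, and the second answers with the most likely $c$. It is at most $\theta^{|H|}$. Finally, $\mathbb E\,\theta^{|H|}=((3+\theta)/4)^k$. $\square$

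*Proof of Theorem 5.1.* We may assume $\eta\le1/2$. Let $\eta'=\eta/5$. By Lemma 5.2, there is an absolute constant $K_0$ such that $k=\lceil K_0\ln L\rceil$ gives bias at most $L^{-3}$ in the second case of Theorem 2.1. The number of labels is $7^k=L^{O(1)}$.

Choose $1/\varepsilon$ to be an integer such that
$$L=2\ln(1/\varepsilon)=\big(5K_0/\eta'+o(1)\big)\ln n\,\ln\ln n .$$
For large $n$ we have $k\ln n\le\eta'L/4$, that is, $|U|\le\varepsilon^{-\eta'/2}$. Theorem 3.2, applied with $\eta'$, gives a graph on at most $\varepsilon^{-2}$ vertices. Pad it to $N=\varepsilon^{-2}$ vertices, so that $\ln N=L$. The construction takes time $n^{O(\log\log n)}$.

If the formula is satisfiable, the maximum gain is at least $\varepsilon$. In the second case it is at most $(1+4\eta')\varepsilon/\ln N$. An estimate within $(1-\eta)\ln N$ distinguishes the two. Quadratic Programming contains MAX CUT GAIN as a special case. $\square$

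## 6 A Matching Upper Bound

In this section the entries of $A$ may have either sign.

**Theorem 6.1.** *For every $\eta>0$ there is $q_0$ such that, whenever $r\ge1$ and $N/r\ge q_0$, every symmetric $N\times N$ matrix $A$ with zero diagonal satisfies*
$$\mathrm{LAS}_r(A)\le(1+\eta)\ln(N/r)\,\mathrm{OPT}(A).$$

With $r=1$, this shows that the factor in Theorem 5.1 is optimal.

Let $\mathcal X_D$ be the set of matrices $X$ with $0\preceq X\preceq DI$ and all $X_{ii}\le1$. For $G\succeq0$, write $\|x\|_G^2=x^TGx$. We first approximate a Gaussian vector by a bounded one.

**Lemma 6.2.** *Let $D>1$, $t=\sqrt{\ln D}$, $X\in\mathcal X_D$ and $G\succeq0$. There are jointly distributed random vectors $W\sim\mathcal N(0,X)$ and $x\in[-t,t]^N$ with*
$$\mathbb E\|W-x\|_G^2\le\frac2t\sqrt{\operatorname{tr}G\cdot\operatorname{tr}(GX)} .$$

*Proof.* For $T\subseteq[N]$, let $I_T$ be the projection onto the coordinates in $T$. Put
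$$M_1=G^{1/2}X^{1/2},\qquad M_2=G^{1/2}I_TX^{1/2},\qquad P_j=M_j^TM_j .$$
Let $Q$ project onto the span of the eigenvectors of $P_1-P_2$ with positive eigenvalue. Define
$$C_T=(I-I_T)X^{1/2}Q,\qquad c(T)=\|G^{1/2}(X^{1/2}-C_T)\|_F^2 .$$

We have $G^{1/2}(X^{1/2}-C_T)=M_1(I-Q)+M_2Q$. By the choice of $Q$ and Lemma 2.2,
$$\begin{aligned}c(T)&=\operatorname{tr}\big(P_1(I-Q)\big)+\operatorname{tr}(P_2Q)\\&=\tfrac12\big(\operatorname{tr}P_1+\operatorname{tr}P_2-\|P_1-P_2\|_*\big)\le\operatorname{tr}\big(P_1^{1/2}P_2^{1/2}\big).\end{aligned}$$
The polar decompositions of $M_1$ and $M_2$ show that $\|P_1^{1/2}P_2^{1/2}\|_*=\|M_1M_2^T\|_*$. Therefore
$$c(T)\le\|G^{1/2}XI_T\|_F\,\|I_TG^{1/2}\|_F=\Big(\sum_{i\in T}(XGX)_{ii}\Big)^{1/2}\Big(\sum_{i\in T}G_{ii}\Big)^{1/2}. \tag{6}$$

Let $B_s$ be a standard Brownian motion in $\mathbb R^N$. Starting from $x(0)=0$, run
$$dx(s)=C_{T_s}\,dB_s,\qquad T_s=\{i:|x_i(s)|=t\}.$$
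The rows of $C_T$ indexed by $T$ vanish. So a coordinate that reaches $\pm t$ stays there, the set $T_s$ changes at most $N$ times, and the process is well defined. Set $x=x(1)$ and $W=X^{1/2}B_1$.

Every row of $C_T$ has length at most 1. Each coordinate of $x(s)$ is thus a time-changed Brownian motion whose clock is at most $s$. By the reflection principle, for $s\le1$,
$$\Pr[i\in T_s]\le4\Pr[\mathcal N(0,1)\ge t]\le\frac2te^{-t^2/2}=\frac2{t\sqrt D}.$$
The Itô isometry, (6) and Cauchy–Schwarz now give
$$\mathbb E\|W-x\|_G^2=\int_0^1\mathbb E\,c(T_s)\,ds\le\frac2{t\sqrt D}\sqrt{\operatorname{tr}(XGX)\operatorname{tr}G}.$$
Since $X^2\preceq DX$, we have $\operatorname{tr}(XGX)\le D\operatorname{tr}(GX)$, and the lemma follows. $\square$

In the next two statements, $o(1)$ refers to $D\to\infty$ and is uniform in $N$ and $A$.

**Theorem 6.3.** *Every $X\in\mathcal X_D$ satisfies $\operatorname{tr}(AX)\le(1+o(1))\ln D\cdot\mathrm{OPT}(A)$.*

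*Proof.* Let $X$ maximize $\operatorname{tr}(AX)$ over $\mathcal X_D$, and let $S$ be the maximum. The matrix $I/2$ is strictly feasible. By SDP duality, there are a nonnegative diagonal matrix $\Delta$ and a matrix $Y\succeq0$ with
$$A\preceq\Delta+Y,\qquad\operatorname{tr}\Delta+D\operatorname{tr}Y=S .$$

Let $G=2(\Delta+Y)-A$. Then $-G\preceq A\preceq G$, so $|a^TAb|\le\|a\|_G\|b\|_G$ for all $a,b$. Since $\operatorname{tr}A=0$, we have $\operatorname{tr}G\le2S$. Also $\operatorname{tr}(GX)\le2S-S=S$.

Take $W$ and $x$ from Lemma 6.2. Then
$$\mathbb E\,W^TAW=S,\qquad\mathbb E\|W\|_G^2\le S,\qquad\mathbb E\|W-x\|_G^2\le3S/t .$$
Since $x/t\in[-1,1]^N$,
$$t^2\,\mathrm{OPT}(A)\ge\mathbb E\,x^TAx\ge S\big(1-2\sqrt{3/t}-3/t\big).$$
As $t^2=\ln D$, this proves the theorem. $\square$

**Corollary 6.4.** *Suppose that $X\succeq0$, and that $X_{ii}\le1$ and $\sum_jX_{ij}^2\le D$ for every $i$. Then $\operatorname{tr}(AX)\le(1+o(1))\ln D\cdot\mathrm{OPT}(A)$.*

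*Proof.* Let $D'=D\ln D$. Write $X=\sum_{j\ge0}X_j$, where $X_0$ is the spectral part of $X$ with eigenvalues at most $D'$, and $X_j$ for $j\ge1$ is the part with eigenvalues in $(2^{j-1}D',2^jD']$.

We have $X_0\in\mathcal X_{D'}$, so $X_0$ contributes at most $(1+o(1))\ln D\cdot\mathrm{OPT}(A)$. For $j\ge1$ we have $X_j\preceq X^2/(2^{j-1}D')$. The diagonal entries of $X_j$ are therefore at most $\gamma_j=2^{1-j}/\ln D$. Applying Theorem 6.3 to $X_j/\gamma_j$, the remaining parts contribute at most
$$\sum_{j\ge1}2\gamma_j\ln(2^jD'/\gamma_j)\,\mathrm{OPT}(A)=O(1)\,\mathrm{OPT}(A).\qquad\square$$

*Proof of Theorem 6.1.* Assume $\eta\le1$, fix $N$ and $A$, and use induction on $r$. For $r=1$, the matrix $\tilde{\mathbb E}\,xx^T$ lies in $\mathcal X_N$, and Theorem 6.3 applies.

Let $r\ge2$, $q=N/r$ and $D=q\ln q$. Start from an optimal pseudo-expectation of level $r$. Conditioning on $x_i=b$ replaces it by
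$$p\mapsto\frac{\tilde{\mathbb E}[(1+bx_i)p]}{\tilde{\mathbb E}[1+bx_i]}.$$
This lowers the level by one. If $b$ is drawn from the marginal of $x_i$, it preserves the expected objective value.

Let $X$ denote the current covariance matrix. While some $i$ has $\sum_jX_{ij}^2>D$, condition on $x_i$ in this way. Stop in any case after $\lfloor r/2\rfloor$ steps.

Each step lowers $\operatorname{tr}X$ in expectation by $\sum_jX_{ij}^2/X_{ii}>D$. Since $0\le\operatorname{tr}X\le N$, the expected number of steps is at most $N/D$. So the probability of making all $\lfloor r/2\rfloor\ge r/3$ steps is at most $3/\ln q$. In that event the final objective value is at most $\mathrm{LAS}_{\lceil r/2\rceil}(A)$. By induction, this is at most $2\ln(2q)\,\mathrm{OPT}(A)$.

If we stop earlier, let $\mu=\tilde{\mathbb E}x\in[-1,1]^N$ be the final mean. By Corollary 6.4, the final objective value is
$$\mu^TA\mu+\operatorname{tr}(AX)\le\big(1+(1+o(1))\ln D\big)\,\mathrm{OPT}(A).$$
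Combining the two cases,
$$\frac{\mathrm{LAS}_r(A)}{\mathrm{OPT}(A)}\le1+(1+o(1))\ln(q\ln q)+\frac{6\ln(2q)}{\ln q}.$$
The right side depends only on $q$. It is at most $(1+\eta)\ln q$ for all $q\ge q_0$, if $q_0$ is large enough. $\square$

## A Proof of Lemma 2.3

We hash the coordinates into buckets and use limited independence within each bucket, as in generators for halfspaces [17].

Choose $J\ge2$ so that the expected maximum of $J$ independent standard Gaussians exceeds
$$c=(1-\eta/2)\sqrt{2\ln J}.$$
Let $z^1,\dots,z^J$ be independent random sign vectors, each with uniform, $k$-wise independent coordinates. We claim that there are $k\ge2$ and $\kappa>0$, depending only on $\eta$, such that in every dimension
$$\mathbb E\max_j\langle w,z^j\rangle\ge c\|w\|_2\qquad\text{whenever }\|w\|_\infty\le\kappa\|w\|_2 .$$

Otherwise there is a sequence of counterexamples with $\|w\|_2=1$, $\|w\|_\infty\to0$ and $k\to\infty$. Each moment of $\langle w,z^j\rangle$ eventually equals the corresponding moment for fully independent signs, which tends to the Gaussian moment. So the $J$ inner products converge in distribution to independent standard Gaussians. Their second moments equal 1, so the expected maxima converge as well. This contradicts the choice of $c$.

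The expected maximum is always nonnegative. Hence, for every $w$,
$$\mathbb E\max_j\langle w,z^j\rangle\ge c\|w\|_2-(c/\kappa)\|w\|_\infty . \tag{7}$$

Let $p$ be the largest prime not exceeding $t^2/(2\ln J)$. By the prime number theorem, $c\sqrt p\ge(1-\eta)t$ for large $t$. Take a uniform, pairwise independent family of at most $Rp^2$ functions $\varphi:[R]\to\mathbb F_p$, given by affine functions on a vector space over $\mathbb F_p$. Draw each $z^j$ from the standard $k$-wise independent family, which has size at most $(2R)^k$.

For every choice of $\varphi$, of $z^1,\dots,z^J$, and of a map $\iota:\mathbb F_p\to[J]$, put into $Z$ the vector with coordinates
$$z_\tau=z_\tau^{\,\iota(\varphi(\tau))}.$$
Then $|Z|\le Rp^2(2R)^{kJ}J^p$ and $J^p\le e^{t^2/2}$, which gives the size bound. For fixed $\varphi$ and $\iota$, the coordinates of $z$ are uniform and pairwise independent. This proves part 1.

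For part 2, fix $a\ne0$ and let $a^{(b)}$ be its restriction to the bucket $\varphi^{-1}(b)$. The random variable $V=\|a^{(b)}\|_2^2$ has mean $\nu=\|a\|_2^2/p$ and variance at most $\nu\|a\|_\infty^2$. Hence
$$\mathbb E\sqrt V\ge\sqrt\nu-\frac{\mathbb E|V-\nu|}{\sqrt\nu}\ge\frac{\|a\|_2}{\sqrt p}-\|a\|_\infty .$$
The map $\iota$ can be optimized separately on each bucket. By (7),
$$\max_{z\in Z}\langle a,z\rangle\ge\sum_{b\in\mathbb F_p}\mathbb E\max_j\langle a^{(b)},z^j\rangle\ge c\sqrt p\,\|a\|_2-c\,(1+1/\kappa)\,p\,\|a\|_\infty .$$
Since $c\sqrt p\ge(1-\eta)t$ and $p\le t^2$, part 2 follows. $\square$
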